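# Constrained Nonconvex Optimization: One Projection Is Worth $d$ Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

One-projection methods replace repeated projections by evaluations of a constraint function and its gradient. For nonconvex objectives, the method of Deng et al. (2026) needs $\widetilde O(\epsilon^{-4})$ such evaluations and a regularity condition. We determine how many evaluations are necessary, and how many projections are necessary when regularity fails. For a weakly convex objective and a convex constraint with condition number $\kappa$ in $\mathbb R^d$, we find an exactly feasible $\epsilon$-stationary point with one projection and $O(d\epsilon^{-2}+d\log\kappa)$ constraint evaluations. Our main result is a matching lower bound. Once $d\gtrsim\log^2(1/\epsilon)$, every randomized algorithm with $N$ evaluations and $P$ projections must satisfy $P+N/\min\{d,\kappa^2\epsilon^{-2}\}\gtrsim\epsilon^{-2}$, even if the objective is smooth and known. In the same dimensions, the first-order complexity of weakly convex minimization is $\Theta(\min\{d\epsilon^{-2},\epsilon^{-4}\})$, with no logarithmic gap. Finally, $4d$ projections remove the need for any constraint qualification. Without one, deterministic algorithms need $\Omega(\min\{d,\epsilon^{-2}\})$ projections, however often they evaluate the constraint. All bounds count oracle calls.

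## 1. Introduction

We study the problem

$$
\min_{x\in\mathbb R^d}f(x)\qquad\text{subject to}\qquad x\in\mathcal C:=\{x:g(x)\le0\},\tag{1}
$$

where $f$ is weakly convex and $g$ is convex. An algorithm can learn about $\mathcal C$ in two ways. It can project onto $\mathcal C$, which is expensive. It can also evaluate $g$ and a subgradient, which yields a separating halfspace, or *cut*, at an infeasible point.

Deng, Kalan, Neugut and Mahdavi (2026) showed that cuts can replace all projections but one. Their method evaluates $g$ exactly at each of its $\widetilde O(\kappa^2\epsilon^{-4})$ steps, where $\kappa$ measures the regularity of $g$. For smooth $f$, projected gradient descent instead uses $O(\epsilon^{-2})$ projections, no cuts and no regularity. A comparison between these approaches has to count both resources. This leads to our question:

*How many cuts does it take to avoid projecting, and how many projections remain necessary when the constraint is not regular?*

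For convex objectives, the classical theory shows that a whole optimization problem needs about as many cuts as a single projection, namely $O(d\log(\kappa/\epsilon))$. For nonconvex objectives, solving each proximal subproblem separately multiplies this count by $\epsilon^{-2}$. But every subproblem has the same feasible set, and a cut stays valid forever. One could therefore hope to pay for the dimension only once. We show that reusing cuts saves the logarithm, and that it saves nothing more.

**Our results.** We treat two classes of constraints.

- *Regular constraints.* Theorem 1 uses one projection and $O(d\epsilon^{-2}+d\log\kappa)$ constraint calls. For smooth stochastic objectives it does so with $O(\epsilon^{-4})$ stochastic gradients. Theorem 2 gives the matching lower bound for randomized algorithms that may mix cuts and exact projections. It also shows that the constraint count of Deng et al. is optimal, up to logarithms, when $d\ge\kappa^2\epsilon^{-2}$. Corollary 1 determines how the complexity of weakly convex minimization depends on the dimension.

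- *Arbitrary convex constraints.* Theorem 3 needs no Slater point, interior or error bound. It uses at most $4d$ projections for every $\epsilon$, and $O(d\epsilon^{-2}+d\log d)$ constraint calls. Theorem 4 shows that this projection count has the optimal order for deterministic algorithms when $d\le\epsilon^{-2}$.

## 2. Related Work

**Reducing projections.** Methods with one projection originate with Mahdavi et al. (2012) and were developed by Yang et al. (2017), both for convex objectives. Deng et al. (2026) treat weakly convex objectives. Hamaguchi et al. (2026) prove that deterministic algorithms need $\Omega(\epsilon^{-2})$ projections when projection is the only access to $\mathcal C$. Their instance pairs a concave quadratic with a perturbed ball, and Lemma 3 below is a variant of that device. Our lower bounds also allow calls to $g$.

**Complexity of stationarity.** Davis and Grimmer (2019) and Davis and Drusvyatskiy (2019) establish the $\epsilon^{-4}$ rate for weakly convex functions. Li and Pan (2026) prove it optimal for exact subgradients when the dimension is unrestricted. For smooth functions, Carmon et al. (2020) prove an $\Omega(\epsilon^{-2})$ bound in high dimension. Two recent preprints (arXiv:2612.39689 and arXiv:2612.42959) establish the optimality of gradient descent in fixed dimension, continuing work of Vavasis (1993). The second also uses a recursive construction. We know of no earlier lower bound of order $d\epsilon^{-2}$ for exact first-order oracles in the range $1\ll d\ll\epsilon^{-2}$.

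**Cutting planes and rounding.** The centroid method is due to Levin (1965) and Newman (1965), and its optimality for convex problems to Nemirovski and Yudin (1983). Hinder (2018) applies cutting planes to nonconvex functions with higher-order smoothness. Retaining cuts between proximal steps is standard in bundle methods (Hare and Sagastizábal, 2010). Our addition is an amortized volume bound. The sign-guessing and random tie-breaking in our lower bound follow Braun et al. (2017). The rounding step of Theorem 3 adapts Betke and Henk (1993) from linear optimization oracles to projections.

## 3. Main Results

**Notations.** Norms are Euclidean, $\mathcal B$ is the unit ball, $\Pi_{\mathcal C}$ is the projection, and $[t]_+=\max\{t,0\}$. Constants $c,c_1$ and those hidden in $O,\Omega,\Theta,\gtrsim$ are absolute. For a compact convex set $\mathcal D\subset\mathcal B$, put

$$
Q_{\mathcal D}(x):=\operatorname*{arg\,min}_{y\in\mathcal D}\{f(y)+\|y-x\|^2\},\qquad
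\mathcal S_{\mathcal D}(x):=2\|x-Q_{\mathcal D}(x)\|.
$$

An *$\epsilon$-solution* is a point $\hat x\in\mathcal C$ with $\mathcal S_{\mathcal C}(\hat x)\le\epsilon$. This is the Moreau-envelope criterion used by Deng et al.

**Assumption 1 (Shared assumptions).**

- The function $g:\mathbb R^d\to\mathbb R$ is convex, $\mathcal C\subset\mathcal B$, and a point $x_0\in\mathcal C$ is given.
- On an open convex neighborhood of $\mathcal B$, the function $f$ is $1$-Lipschitz and $1$-weakly convex, meaning that $f+\frac12\|\cdot\|^2$ is convex.
- At any $x\in\mathbb R^d$, a *constraint call* returns $g(x)$ and a subgradient, and a *projection call* returns $\Pi_{\mathcal C}(x)$.

We consider three objective oracles:

- **(E)** exact values and subgradients;
- **(S)** unbiased stochastic gradients of norm at most $1$, where $\nabla f$ is $1$-Lipschitz;
- **(W)** unbiased stochastic subgradients of norm at most $1$.

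### 3.1 Proximal Centroid Method with Retained Cuts

The method works on a compact convex set $\mathcal D\ni x_0$ with a strict separation oracle. It is given a compact convex container $\mathcal O$ with $\mathcal D\subset\mathcal O\subset\mathcal B$ and the same affine hull as $\mathcal D$. Volumes and centroids are taken in this hull.

Stage $t$ minimizes $H_t:=H+\langle w_t,\cdot\rangle$ over $\mathcal D$ to accuracy $\delta$, where $H$ is a fixed $1$-strongly convex function. Only the tilt $w_t$ changes, so everything learned about $H$ and $\mathcal D$ remains valid.

> **Algorithm 1.** Query $H$ at $x_0$ and set $Z=\{x_0\}$. For $t=0,\dots,T-1$:
>
> 1. Choose $w_t$.
> 2. With $H'(z)$ the stored subgradient at $z$, define
> $$M(x)=\langle w_t,x\rangle+\max_{z\in Z}\Big\{H(z)+\langle H'(z),x-z\rangle+\tfrac12\|x-z\|^2\Big\},$$
> $$m=\min_{\mathcal O}M,\qquad u=\min_Z H_t,\qquad \mathcal L=\{x\in\mathcal O:M(x)\le\max(u,m+\delta)\}.$$
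> 3. If $u\le m+\delta$, let $x_{t+1}$ minimize $H_t$ over $Z$ and end the stage.
> 4. Otherwise test the centroid $\bar x$ of $\mathcal L$. If $\bar x\in\mathcal D$, query $H$ there and add $\bar x$ to $Z$. If not, intersect $\mathcal O$ with the separating halfspace whose boundary passes through $\bar x$. Return to step 2.

Let $\gamma=c\epsilon^2$ with $c$ small. The settings are as follows.

| Oracle | $H(x)$ | $w_t$ | $\delta$ | $T$ |
|---|---|---|---|---|
| (E) | $f(x)+\Vert x\Vert^2$ | $-2x_t$ | $\gamma$ | $\lceil1/\gamma\rceil$ |
| (S) | $\Vert x\Vert^2$ | $v_t-2x_t$ | $\gamma$ | $\lceil1/\gamma\rceil$ |
| (W) | $\Vert x\Vert^2/2$ | $\gamma v_t-x_t$ | $\gamma^4/2$ | $\lceil1/\gamma^2\rceil$ |

In (S), $v_t$ averages $\lceil1/\gamma\rceil$ samples at $x_t$. In (W), it is one sample. In (E), we select the $x_t$ that minimizes $\|x_{t+1}-x_t\|$. In the other cases we select $x_t$ for a uniformly random $t<T$.

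### 3.2 Nonconvex Objective with a Regular Constraint

**Assumption 2 (Regularity).** On $\mathcal B$, the function $g$ is $G_g$-Lipschitz and $\operatorname{dist}(x,\mathcal C)\le[g(x)]_+/\sigma$. The constants are known, and $\kappa\ge\max\{1,G_g/\sigma\}$.

Deng et al. assume that $g$ is continuously differentiable with $\|\nabla g\|\ge\sigma$ on $\{g=0\}$, and they derive this error bound. Our upper bound uses only the error bound. The instances in our lower bound satisfy their stronger hypothesis.

**Theorem 1 (One projection).** *Suppose Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$. Algorithm 1, followed by one projection, returns an $\epsilon$-solution with probability at least $2/3$ at the following cost, where $V=d\log\kappa$. In case (E) it is deterministic.*

| Oracle | Objective calls | Constraint calls |
|---|---|---|
| (E) | $O(d\epsilon^{-2}+V)$ | $O(d\epsilon^{-2}+V)$ |
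| (S) | $O(\epsilon^{-4})$ | $O(d\epsilon^{-2}+V)$ |
| (W) | $O(\epsilon^{-4})$ | $O(d\epsilon^{-4}\log(1/\epsilon)+V)$ |

**Theorem 2 (The exchange rate between projections and cuts).** *Let $0<\epsilon\le c$, $\kappa\ge30$ and $d\ge c_1\log^2(1/\epsilon)$. There is an explicit concave objective with $1$-Lipschitz gradient for which the following holds. Suppose a randomized algorithm knows this objective and makes at most $N$ constraint calls and $P$ projection calls. If it returns an $\epsilon$-solution with probability at least $2/3$ for every continuously differentiable $g$ satisfying Assumptions 1 and 2, then*

$$
P+\frac{N}{\min\{d,\ \kappa^2\epsilon^{-2}\}}\ \ge\ \frac{c}{\epsilon^2}.\tag{2}
$$

**Remark 1.** For smooth objectives, each extreme of (2) is attained. Projected gradient descent has $N=0$ and $P=O(\epsilon^{-2})$ (Ghadimi et al., 2016). Theorem 1 has $P=1$ and $N=O(d\epsilon^{-2})$ whenever $\log\kappa\le\epsilon^{-2}$. Deng et al. have $P=1$ and $N=\widetilde O(\kappa^2\epsilon^{-4})$. In this range, whatever the prices of the two calls, no mixture has a lower order of cost than the best of these three methods, apart from the logarithms in the last.

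**Corollary 1 (Weakly convex minimization in dimension $d$).** *Let $\mathcal C=\mathcal B$ be known, $0<\epsilon\le c$ and $d\ge c_1\log^2(1/\epsilon)$. The randomized complexity of finding an $\epsilon$-solution with oracle (E) is*

$$
\Theta\big(\min\{d\epsilon^{-2},\ \epsilon^{-4}\}\big).
$$

Thus the subgradient method becomes optimal precisely when $d$ reaches order $\epsilon^{-2}$.

### 3.3 Nonconvex Objective with an Arbitrary Convex Constraint

We now drop Assumption 2. The feasible set may be arbitrarily thin, or may lie in an unknown affine subspace.

**Theorem 3 (No constraint qualification).** *Under Assumption 1 alone, at most $4d$ initial projections followed by Algorithm 1 give the guarantees of Theorem 1 with $V=d\log(2d)$. No final projection is needed.*

**Theorem 4 (The projections are necessary).** *Let $0<\epsilon\le c$, and let $N$ be any finite budget of constraint calls. For the known objective of Theorem 2, suppose a deterministic algorithm returns an $\epsilon$-solution for every continuously differentiable $g$ satisfying Assumption 1. Then in the worst case it makes at least $c\min\{d,\epsilon^{-2}\}-2$ projection calls.*

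**Remark 2.** Let $c_1\log^2(1/\epsilon)\le d\le\epsilon^{-2}$, and consider deterministic algorithms for smooth objectives and arbitrary convex constraints. Up to constant factors, a budget $(P,N)$ suffices if and only if

$$
P\gtrsim\epsilon^{-2}\qquad\text{or}\qquad\big(P\gtrsim d\ \text{ and }\ N\gtrsim d\epsilon^{-2}\big).
$$

**Remark 3.** These statements use exact real arithmetic. Theorem 3 may project points far outside $\mathcal B$, and we do not charge for computing centroids. The hard constraints in Theorems 2 and 4 are continuously differentiable, but we claim no uniform Lipschitz bound on their gradients.

## 4. Proof Overview

**Upper Bounds: Pay Only for the Change of Tilt.** Each cut removes a constant fraction of $\mathcal L$. By strong convexity, a change of tilt of size $O(\epsilon)$ dilates $\mathcal L$ by a constant factor, so it adds only $O(d)$ to the log-volume. The descent inequality shows that the changes have this size on average. The shape of $\mathcal D$ enters once, through the initial volume ratio. Either regularity or $4d$ projections bound that ratio.

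**Regular Constraints: Reuse the Same Coordinates.** We hide $T\asymp\epsilon^{-2}$ random vectors, called tokens. Each token gives access to a string of hidden signs, and that string protects the next token. A constraint call reveals $O(1)$ signs on average, while a projection reveals at most one string and its token.

The difficulty is to make all $T$ strings use the same coordinates without creating a stationary point between two of them. We arrange the steps in a binary tree and give each level two short blocks of coordinates. Level $j$ has length scale $2^{j/2}$ and controls a decrease of order $2^j$. The interaction of levels $j$ and $j'$ then has curvature $O(2^{-|j-j'|/2})$. This is summable, so no logarithm is lost.

**Arbitrary Constraints: Never Reveal the Affine Hull.** A strict cut remains valid after a small rotation of the feasible set. An adversary can therefore cut off every query outside the subspace fixed by earlier projections, using nearly the same hyperplane each time. Only projections enlarge that subspace.

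## 5. Conclusion

For $\log^2(1/\epsilon)\lesssim d\lesssim\kappa^2\epsilon^{-2}$, each of the $\epsilon^{-2}$ projections of projected gradient descent is worth $\Theta(d)$ cuts. Regularity allows all but one of them to be exchanged. Without regularity, deterministic methods must keep order $\min\{d,\epsilon^{-2}\}$ of them. We leave open the lower bound in smaller dimensions, a randomized version of Theorem 4, and whether oracle (W) admits $O(\epsilon^{-4})$ samples together with $O(d\epsilon^{-2})$ constraint calls.

## Appendix A. An Amortized Inner-Solver Bound

Let $V_0=\ln(\operatorname{vol}\mathcal O/\operatorname{vol}\mathcal D)$ for the initial container. We use Grünbaum's theorem (1960): a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Lemma 1 (Tracking a moving tilt).** *Suppose the subgradients of $H$ and the tilts have norm at most $3$, and $\delta\le1$. For any adaptive choice of tilts, $x_{t+1}\in\mathcal D$ and $H_t(x_{t+1})\le\min_{\mathcal D}H_t+\delta$. The total number of centroids tested is*

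$$
O\Big(V_0+d\log\frac1\delta+dT+d\sum_{t=1}^{T-1}\log\Big(1+\frac{\|w_t-w_{t-1}\|^2}{\delta}\Big)\Big).
$$

*Proof.* We always have $Z\subset\mathcal D\subset\mathcal O$ and $M\le H_t$, with equality on $Z$. Hence $m\le\min_{\mathcal D}H_t\le u$, which proves the accuracy claim.

Let $k\le d$ be the dimension of $\mathcal D$. The case $k=0$ is trivial. Let $p$ minimize $M$ over $\mathcal O$. For $a>0$ and $\lambda\ge1$, convexity gives

$$
\{x\in\mathcal O:M(x)\le m+\lambda a\}\subset p+\lambda\big(\{x\in\mathcal O:M(x)\le m+a\}-p\big).\tag{3}
$$

The function $M$ is $8$-Lipschitz on $\mathcal B$, so $M\le m+16$ on $\mathcal O$. By (3), at all times

$$
\operatorname{vol}\mathcal L\ge(\delta/16)^k\operatorname{vol}\mathcal D.\tag{4}
$$

The set $\mathcal L$ changes in three ways. Primes denote the updated objects.

*A test that does not end the stage.* The new level is $u'\le u$, so $\mathcal L'\subset\mathcal L$. If $\bar x\notin\mathcal D$, then $\mathcal L'$ lies in the separating halfspace. This is a proper halfspace of the affine hull because the separation is strict. If $\bar x\in\mathcal D$, then $u'\le H_t(\bar x)$, so every $x\in\mathcal L'$ satisfies

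$$
\langle H'(\bar x)+w_t,x-\bar x\rangle\le-\tfrac12\|x-\bar x\|^2.
$$

Since $\mathcal L'$ has positive volume, it again lies in a proper halfspace through $\bar x$. In both cases the volume is multiplied by at most $1-1/e$.

*A test that ends the stage.* Before the test, $u-m>\delta$. The new level is $m'+\delta\le u+\delta\le m+2(u-m)$. By (3), the volume grows by at most $2^k$.

*A change of tilt by $w=w_{t+1}-w_t$.* Before the change, the level is $m+\delta$, and $z=x_{t+1}$ satisfies $M(z)\le m+\delta$. The new level is at most $u'+\delta\le M(z)+\langle w,z\rangle+\delta$. Take $x\in\mathcal L'$ and put $a=M(x)-m$. Strong convexity gives $\|x-p\|\le\sqrt{2a}$ and $\|z-p\|\le\sqrt{2\delta}$. Therefore

$$
a\le2\delta+\|w\|\big(\sqrt{2a}+\sqrt{2\delta}\big)\le\tfrac52\delta+\tfrac12a+2\|w\|^2.
$$

So $a\le5\delta+4\|w\|^2$. By (3), the volume grows by at most $(5+4\|w\|^2/\delta)^k$.

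Multiplying these factors and comparing with (4) bounds the number of tests of the first kind. There are at most $T$ of the second kind. ∎

**Lemma 2 (Outer loop).** *Algorithm 1 selects a point $x\in\mathcal D$ with $\mathcal S_{\mathcal D}(x)\le\epsilon/2$, with probability at least $2/3$, within the counts of Theorem 1 for $V=V_0$. In case (E) it always succeeds.*

*Proof.* Write $s_t=\|x_{t+1}-x_t\|$, and let $y_t$ minimize $H_t$ over $\mathcal D$. Strong convexity gives $\|x_{t+1}-y_t\|\le\sqrt{2\delta}$. The function $f$ varies by at most $2$ on $\mathcal B$.

*(E).* Comparison with $x_t$ gives $f(x_{t+1})+s_t^2\le f(x_t)+\gamma$, so $\sum_ts_t^2\le4$. Since $y_t=Q_{\mathcal D}(x_t)$, the selected point has $\mathcal S_{\mathcal D}\le4\sqrt\gamma+2\sqrt{2\gamma}$. Also $\sum_t\|w_t-w_{t-1}\|^2\le16$. Lemma 1 and $\log(1+a)\le a$ give $O(V_0+d/\gamma)$ calls.

*(S).* Put $\xi_t=\|v_t-\nabla f(x_t)\|$, so that $\mathbb E\xi_t^2\le\gamma$. Comparison with $x_t$ gives $\langle v_t,x_{t+1}-x_t\rangle+s_t^2\le\gamma$. By smoothness,

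$$
f(x_{t+1})\le f(x_t)+\gamma-\tfrac12s_t^2+\xi_ts_t\le f(x_t)+\gamma-\tfrac14s_t^2+\xi_t^2.
$$

Thus $\mathbb E\sum_ts_t^2=O(1)$.

Consider the $1$-strongly convex problem defining $Q_{\mathcal D}(x_t)$. By the optimality condition for $y_t$, its first-order residual at $y_t$ is at most $\|\nabla f(y_t)-v_t\|$. Hence $\|y_t-Q_{\mathcal D}(x_t)\|\le\|y_t-x_t\|+\xi_t$, and

$$
\mathcal S_{\mathcal D}(x_t)\le4s_t+4\sqrt{2\gamma}+2\xi_t.
$$

The selected point therefore has $\mathbb E\mathcal S_{\mathcal D}^2=O(\gamma)$.

Since $\|w_{t+1}-w_t\|\le3s_t+\xi_t+\xi_{t+1}$, the expected number of tests is $O(V_0+d/\gamma)$. Stop and return $x_0$ if this bound is exceeded tenfold. Markov's inequality gives the claim.

*(W).* Here $y_t=\Pi_{\mathcal D}(x_t-\gamma v_t)$ and $\|x_{t+1}-y_t\|\le\gamma^2$. We follow Davis and Drusvyatskiy (2019). Let $\Phi(x)=\min_{y\in\mathcal D}\{f(y)+\|y-x\|^2\}$ and $q=Q_{\mathcal D}(x_t)$. Then

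$$
\Phi(x_{t+1})\le f(q)+\|y_t-q\|^2+4\gamma^2\le\Phi(x_t)+2\gamma\langle v_t,q-x_t\rangle+5\gamma^2.
$$

By weak convexity, the conditional mean of the inner product is at most

$$
f(q)-f(x_t)+\tfrac12\|q-x_t\|^2\le-\tfrac12\|q-x_t\|^2.
$$

Summing gives $\mathbb E\mathcal S_{\mathcal D}^2=O(\gamma)$ at the selected point. Lemma 1 gives $O(V_0+d\gamma^{-2}\log(1/\gamma))$ tests. ∎

## Appendix B. Proofs for Regular Constraints

### B.1 Proof of Theorem 1

Take $\mathcal O=\mathcal B$ and $\mathcal D=\{x\in\mathcal B:g(x)\le\sigma\gamma\}$. A constraint call strictly separates any point of $\mathcal B\setminus\mathcal D$ from $\mathcal D$. The set $\mathcal D$ contains $x_0+\frac{\gamma}{2\kappa}(\mathcal B-x_0)$, so $V_0\le d\ln(2\kappa/\gamma)$. Lemma 2 gives $x\in\mathcal D$ with $\mathcal S_{\mathcal D}(x)\le\epsilon/2$ at the stated cost.

Every point of $\mathcal D$ is within $\gamma$ of $\mathcal C\subset\mathcal D$. The function $f+\|\cdot-x\|^2$ is $5$-Lipschitz on $\mathcal B$, so its minima over the two sets differ by at most $5\gamma$. Strong convexity gives $\|Q_{\mathcal C}(x)-Q_{\mathcal D}(x)\|\le\sqrt{10\gamma}$.

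The map $Q_{\mathcal C}$ is $2$-Lipschitz, since it minimizes a fixed $1$-strongly convex function with tilt $-2x$. Hence $\mathcal S_{\mathcal C}$ is $6$-Lipschitz, and

$$
\mathcal S_{\mathcal C}(\Pi_{\mathcal C}(x))\le\epsilon/2+2\sqrt{10\gamma}+6\gamma\le\epsilon.\qquad∎
$$

### B.2 From a Weakly Convex Function to a Convex Constraint

For $A,T\ge1$, call a $C^1$ function $F$ *$(A,T)$-admissible* if it is $A$-weakly convex and, for all $X$,

$$
F(0)\le AT,\qquad F(X)\ge\tfrac14\|X\|^2-AT,\qquad\langle\nabla F(X),X\rangle\ge F(X)-AT.\tag{5}
$$

Given $0<\eta\le1/A$, put $s=16\sqrt{AT}$ and $h(x)=\eta s^{-2}F(sx)$. With one additional coordinate $\tau$, define

$$
g(x,\tau)=\|x\|^2+\tau^2+h(x)-\tfrac14,\qquad f(x,\tau)=-\tfrac14\big(\|x\|^2+q(\tau)\big),\tag{6}
$$

where $q(0)=0$ and $q'(\tau)=\max\{2\tau,\frac12\}$. This $f$ is the objective in Theorems 2 and 4. It does not depend on $F$. It is concave, has a $1$-Lipschitz gradient, and satisfies Assumption 1. The starting point is the origin.

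**Lemma 3 (Lifting).** *Let $F$ be admissible.*

1. *The function $g$ is convex and $0\in\mathcal C\subset\mathcal B$. Both the error bound and the boundary gradient bound hold with $\sigma=1/5$.*
2. *If $\epsilon<\eta/2000$ and $\mathcal S_{\mathcal C}(\hat x,\hat\tau)\le\epsilon$, then some $X$ satisfies $\|X-s\hat x\|\le s\epsilon$ and $\|\nabla F(X)\|\le40s\epsilon/\eta$.*
3. *If $(x,\tau)=\Pi_{\mathcal C}(w,w')$, then $X=sx$ satisfies $X=\alpha sw-\alpha'\eta\nabla F(X)$ for some $\alpha,\alpha'\in[0,1]$.*

*Proof.* (1) The function $h$ is $1$-weakly convex, $h\ge-1/256$, and $h(0)\le1/256$. Thus $g$ is convex, $\mathcal C\subset\mathcal B$, and $g(0)\le-1/5$. If $g(p)=0$, then $\langle\nabla g(p),p\rangle\ge1/5$. If $p\in\mathcal B$ and $g(p)>0$, then $p/(1+5g(p))$ is feasible and within $5g(p)$ of $p$.

(2) We first note that

$$
\|x\|^2+h(x)\ge\tfrac3{16}\quad\Longrightarrow\quad\langle\nabla h(x),x\rangle\ge\eta/50.\tag{7}
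$$

Indeed, either $h(x)\ge1/16$ or $\|x\|^2\ge1/8$. By (5), both cases give $h(x)\ge7\eta/256$. Moreover $\langle\nabla h(x),x\rangle\ge h(x)-\eta/256$.

Let $(x,\tau)=Q_{\mathcal C}(\hat x,\hat\tau)$, so that $\|x-\hat x\|\le\epsilon/2$. Put $\rho=4\epsilon$. By Slater's condition, there is $\mu\ge0$ with $\mu g(x,\tau)=0$ and

$$
\|2(\mu-1)x+\mu\nabla h(x)\|\le\rho,\qquad|2\mu\tau-q'(\tau)|\le\rho.
$$

The second inequality forces $\tau>0$ and $\mu\ge1-2\rho\ge1/2$. In particular $g(x,\tau)=0$.

If $\tau<1/4$, then (7) applies. Taking the inner product with $x$ in the first inequality gives $\rho\ge-4\rho+\eta/100$, a contradiction. So $\tau\ge1/4$. Then $|\mu-1|\le2\rho$ and $\|\nabla h(x)\|\le10\rho$. Take $X=sx$.

(3) The optimality condition for the projection reads $w=(1+2\mu)x+\mu\nabla h(x)$ with $\mu\ge0$. Rearrange. ∎

### B.3 The Hard Function

Fix $T=2^J$ with $J\ge1$, and positive integers $n,b$.

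**Hidden data.** For each step $t=1,\dots,T$, draw independently:

- a *token* $e_t$, uniform on the sphere of radius $20$ in $\mathbb R^n$;
- *signs* $a_{t,1},\dots,a_{t,b}$, uniform in $\{\pm1\}$;
- *offsets* $\theta_{t,1},\dots,\theta_{t,b}$, uniform in $[0,1/10]$.

**Variables.** There are *registers* $u_1,\dots,u_J,y_0,\dots,y_J\in\mathbb R^n$, whose subscripts are their *levels*. There are also a vector $z\in\mathbb R^b$ and padding coordinates $o$. The argument of $F$ is

$$
X=\big((2^{j/2}u_j)_j,\ (2^{j/2}y_j)_j,\ z/\sqrt b,\ o\big).
$$

The symbol $\nabla F$ denotes the gradient in $X$. For a register $v$, the symbol $\nabla_v$ denotes the gradient in the unscaled variable.

**Profiles.** Fix smooth nonincreasing functions $\beta,\zeta,\phi:[0,\infty)\to[0,1]$, all equal to $1$ near zero, such that:

- $\beta=1$ on $[0,2]$ and $\beta=0$ on $[3,\infty)$;
- $\zeta'\le-1/100$ on $[1,6]$ and $\zeta=0$ on $[7,\infty)$;
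- $\phi'\le-1/100$ on $[1,50]$ and $\phi=0$ on $[51,\infty)$.

Write $\beta[v,e]=\beta(\|v-e\|)$, and similarly for $\zeta$ and $\phi$. Their first two derivatives in $v$ have norm $O(1)$, independently of $n$.

**The tree.** Consider the dyadic intervals $I\subset\{1,\dots,T\}$. An interval of size $2^j$ has level $j$, and we put $e_I=e_{\max I}$. For $j\ge1$, let $I'$ and $I''$ be its left and right halves. Give the root weight $1$, and define

$$
\beta_I=\beta[u_j,e_{I'}],\qquad\lambda_{I'}=(1-\beta_I)\lambda_I,\qquad\lambda_{I''}=\beta_I\lambda_I.
$$

The weights on each level sum to $1$. Write $\lambda_t=\lambda_{\{t\}}$. Every $t\ge2$ is the first element of some right half. Consequently,

$$
\lambda_t=0\quad\text{unless some register is within distance }3\text{ of }e_{t-1}.\tag{8}
$$

Set $K_0=0$, $W_j=K_{j-1}+2^{j/2}+10$, and $K_j=K_{j-1}+W_j+2\cdot2^{j/2}$. Then $K_j,W_j=O(2^j)$. For $I$ of level $j\ge1$, define

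$$
r_I=W_j\beta_I+2^{j/2}\Big(\zeta[u_j,e_{I'}]+(1-\beta_I)\,\beta[y_{j-1},e_{I'}]\,\phi[u_j,e_{I'}]+\beta_I\,\beta[y_{j-1},e_I]\,\phi[y_j,e_I]\Big).
$$

The *reward* is $R=\sum_I\lambda_Ir_I$, summed over levels $j\ge1$. Informally, the left half delivers its last token to $y_{j-1}$. That token attracts $u_j$, which switches on the right half. The last token of the right half then attracts $y_j$.

**The lock.** For $0<\nu\le1/10$ and a finite list $p$ of numbers, define the smoothed maximum

$$
\operatorname{smax}(p)=\max_{\omega\ge0,\ \sum_i\omega_i=1}\Big\{\langle\omega,p\rangle-\frac\nu2\|\omega\|^2\Big\}.
$$

This function is convex and $C^1$, and lies in $[\max p-\nu/2,\max p]$. Its gradient is the maximizing $\omega$. An entry with $p_i\le\max p-\nu$ has $\omega_i=0$. We call such an entry *inactive*. Deleting inactive entries changes neither the value nor the other coefficients.

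Let $\Lambda$ be the smoothed maximum of the following entries, over all $t\le T$ and $i\le b$:

$$
\begin{aligned}
&\text{guards:}&&\pm z_i-3,\\
&\text{pins of step }t:&&\theta_{t,i}-a_{t,i}z_i-10(1-\lambda_t),\\
&\text{key of step }t:&&-\tfrac12-\tfrac12\phi[y_0,e_t]-10(1-\lambda_t).
\end{aligned}
$$

Comparison with the guards shows that all entries of step $t$ are inactive when $\lambda_t=0$.

Finally, writing $j(v)$ for the level of a register $v$, put

$$
\Gamma=\frac12\sum_v2^{j(v)}[\|v\|-20]_+^2+\frac1{2b}\sum_i[|z_i|-2]_+^2+\frac12\|o\|^2,\qquad F=\Gamma+\Lambda-R.
$$

A *reduced* version of $F$ is obtained by deleting some pins and keys, and replacing by zero all profiles that involve some chosen tokens.

**Lemma 4 (Size and curvature).** *For an absolute constant $A$, the function $F$ and all its reduced versions are $(A,T)$-admissible. Moreover,*

$$
\|\nabla_v(\Lambda-R)\|=O(2^{j(v)}),\qquad\|\nabla F(X)\|\le\|X\|+O(\sqrt T)+\sqrt b.\tag{9}
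$$

*Proof.* Let $\partial$ be a derivative of order at most two in specified registers. For every level $k$,

$$
\sum_{I\text{ of level }k}\|\partial\lambda_I\|=O(1).
$$

To see this, write $\lambda_I$ as a product with one factor for each level $j>k$. That factor depends only on $u_j$. The two factors at any node are nonnegative and sum to $1$, and their derivatives are $O(1)$. Sum from the bottom of the tree upward. Each undifferentiated level contributes a factor $1$, and at most two levels contribute a factor $O(1)$.

For $I$ of level $k$, the function $r_I$ and its first two derivatives are $O(2^k)$. Also $\lambda_Ir_I$ involves only registers of level at least $k-1$. Summing over $k$ gives, for registers $v,v'$ of levels $j,j'$,

$$
0\le R=O(T),\qquad\|\nabla_vR\|=O(2^j),\qquad\|\nabla_v\nabla_{v'}R\|=O(2^{\min(j,j')}).
$$

In the variable $X$, the Hessian blocks of $R$ thus have norm $O(2^{-|j-j'|/2})$. Each level has at most two registers, so the row sums of these norms are bounded. Hence $\|\nabla^2R\|=O(1)$. The same argument bounds the Hessian of every entry of the lock.

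The function $\Lambda$ is a maximum of convex combinations of these entries, up to additive constants. It is therefore $O(1)$-weakly convex. Also $\|\nabla_v\Lambda\|=O(1)$ and $\|\nabla_z\Lambda\|\le1$.

The function $\Gamma$ is half the squared distance from $X$ to a convex set that contains $0$ and has radius $O(\sqrt T)$. Thus it is convex, and

$$
\|\nabla\Gamma\|\le\|X\|,\qquad\Gamma\ge\tfrac14\|X\|^2-O(T),\qquad\langle\nabla\Gamma,X\rangle\ge\Gamma.
$$

This proves weak convexity and (9).

Next, $\Lambda\ge-4$ everywhere and $\Lambda\le1$ when $z=0$. These bounds give the first two inequalities in (5). Convexity in $z$ gives $\langle\nabla_z\Lambda,z\rangle\ge\Lambda-1$. Since $\nabla_v(\Lambda-R)=0$ when $\|v\|>71$, we also have $\sum_v|\langle\nabla_v(\Lambda-R),v\rangle|=O(T)$. The third inequality in (5) follows. None of these estimates is affected by a reduction. ∎

**Lemma 5 (A stationary point holds the last token).** *If $\|\nabla F(X)\|<1/400$, then $\|y_J-e_T\|\le1$.*

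*Proof.* For a register $v$ of level $j$ and a token $e\ne v$, let $D$ denote the derivative as $v$ moves toward $e$ at unit speed. The hypothesis gives

$$
-DF<2^{j/2}/400.\tag{10}
$$

Since $\|e\|=20$, we always have $D\Gamma\le0$. If $\|v-e\|\ge50$, then $\|v\|\ge30$, and

$$
-D\Gamma\ge2^j\frac{(\|v\|-20)^2}{\|v\|+20}\ge2^j.\tag{11}
$$

*Step 1: one leaf has weight $1$.* Suppose $\lambda_I=1$ for an interval of level $j\ge1$. All other weights on that level vanish, and none of the weights on that level depends on $u_j$. Move $u_j$ toward $e_{I'}$, and put $\rho=\|u_j-e_{I'}\|$. Then $D\beta_I\ge0$.

The part of $R$ that changes is

$$
r_I+(1-\beta_I)R'+\beta_IR''.
$$

Here $R'$ and $R''$ are the rewards of the two subtrees when their roots are given weight $1$. They do not depend on $u_j$, and by induction they lie in $[0,K_{j-1}]$.

The positive parts of the derivatives $D\lambda_t$ sum to $D\beta_I$. Hence $D\Lambda\le10D\beta_I$. Since $W_j=K_{j-1}+2^{j/2}+10$, the terms containing $D\beta_I$ make a nonnegative total contribution to $-DF$. Therefore

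$$
-DF\ge2^{j/2}\Big(|\zeta'(\rho)|+(1-\beta_I)\,\beta[y_{j-1},e_{I'}]\,|\phi'(\rho)|\Big)-D\Gamma.\tag{12}
$$

By (10), $\rho\notin[1,6]$, and so $\beta_I\in\{0,1\}$. Starting at the root, we obtain a chain $I_J\supset\dots\supset I_0=\{t\}$ of intervals of weight $1$. All other intervals have weight $0$.

*Step 2: the key of that leaf has coefficient at least $1/2$.* Only guards and entries of step $t$ can have positive coefficients in the smoothed maximum. The key of step $t$ is at least $-1$, so each such entry exceeds $-1.1$. A pin with positive coefficient thus has $a_{t,i}z_i<1.2$. A guard with positive coefficient has $\pm z_i>1.9$.

Move $z$ with velocity $(\operatorname{sign}(1.5a_{t,i}-z_i))_i$. All these pins and guards decrease at rate $1$, and $\Gamma$ does not increase. The speed in $X$ is at most $1$. Their total coefficient is therefore less than $1/400$, and the key carries the rest.

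*Step 3: the token propagates upward.* We show by induction that $\|y_j-e_{I_j}\|\le1$. With the other variables fixed, $y_j$ affects $\Lambda-R$ only through $\beta[y_j,e_{I_j}]$ and $\phi[y_j,e_{I_j}]$. Each occurrence contributes nonnegatively to $-DF$ when $y_j$ moves toward $e_{I_j}$.

For $j=0$, the key contributes at least $1/400$ if the distance lies in $[1,50]$. Larger distances are covered by (11). Both cases contradict (10).

Now assume the claim for $j-1$, so that $\beta[y_{j-1},e_{I_{j-1}}]=1$. If $I_{j-1}$ were the left half of $I_j$, then $\beta_{I_j}=0$ and $\rho>6$ in (12). Together with (11), this contradicts (10). So $I_{j-1}$ is the right half, and $e_{I_{j-1}}=e_{I_j}$. The reward then contains the term $2^{j/2}\phi[y_j,e_{I_j}]$. As before, (10) and (11) force $\|y_j-e_{I_j}\|\le1$.

The case $j=J$ is the lemma. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

**Parameters.** Fix a sufficiently small absolute constant $\eta$. Then take $T=2^J=\Theta(\epsilon^{-2})$ with a small enough constant that $40s\epsilon/\eta<1/400$. Put

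$$
b=\big\lfloor\min\{d/2,\ \kappa^2T/100\}\big\rfloor,\qquad n=\lceil16\ln(dT)\rceil.
$$

For $d\ge c_1\log^2(1/\epsilon)$ we have $(2J+1)n+b\le d-1$. Pad $X$ to dimension $d-1$ and use the instance (6). By (9) and the choice of $\eta$,

$$
\|\nabla h(x)\|\le\tfrac12\big(1+\sqrt{b/T}\big)\qquad(\|x\|\le2).\tag{13}
$$

So $G_g/\sigma\le15+5\sqrt{b/T}\le\kappa$, and Assumptions 1 and 2 hold.

Suppose that $P+2N/b\le T/3$. We show that the algorithm succeeds with probability less than $2/3$ on this random instance. This proves (2).

**Touching a token.** Read the registers and $z$ of a query $(w,w')$ from $X=sw$. The query *touches* $e_t$ if, for some register $v$, the ray $\{\alpha v:\alpha\ge0\}$ passes within distance $10$ of $e_t$.

For a fixed nonzero $v$, this requires an angle of at most $30^\circ$ between $v$ and $e_t$. The standard spherical-cap estimate bounds its probability by $\exp(-3n/8)$.

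By Lemma 3(2) and Lemma 5, every $\epsilon$-solution touches $e_T$.

Projections also stay near these rays. The gradient $\nabla_v\Gamma$ is a nonnegative multiple of $v$. Thus Lemma 3(3) and (9) place each register of the projection within $O(\eta)\le1$ of the ray through the same register of the query. If a query does not touch $e_t$, all registers of the query and of its projection are therefore more than $9$ away from $e_t$.

**A simulated oracle.** The simulator keeps a counter $k$, initially $0$. All data of steps $1,\dots,k$ are *revealed*, as are the signs and offsets of some pins of step $k+1$. Everything else is *hidden*. While $k<T$, it processes a call as follows.

- For a projection call, it reveals all of step $k+1$ and increments $k$.
- For a constraint call, it orders the hidden pins of step $k+1$ by decreasing *score* $|z_i|+\theta_{k+1,i}$. It reveals them in that order until one has $a_{k+1,i}z_i\le0$. If there is no such pin, it also reveals $e_{k+1}$ and increments $k$.

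It then answers using the reduced function that contains only revealed data. Once $k=T$, this is $F$ itself.

Call a simulated run *bad* if either of the following occurs:

1. A query, or the output, touches a token that is hidden when it is issued.
2. At a constraint call, two hidden pins of the current step have scores within $\nu$.

**A run that is not bad agrees with the real run.** Let $k<T$ be the counter before a call. Consider the query point for a constraint call, and the true projection for a projection call. All registers of this point are more than $9$ away from $e_{k+1},\dots,e_T$.

Removing these tokens changes neither $R$ nor the weights near this point. Here we use that each occurrence of $\phi$ in $R$ is multiplied by a factor $\beta$ with the same token. By (8), all entries of steps $t>k+1$ are inactive.

If step $k+1$ has just been fully revealed, the true and reduced functions thus have the same value and gradient at the point. Otherwise the call is a constraint call, and the last pin revealed has value

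$$
|z_i|+\theta_{k+1,i}-10(1-\lambda_{k+1}).
$$

This exceeds the key of its step by at least $1/2$, and every hidden pin of its step by at least $\nu$. Those entries are inactive, so the values and gradients again agree.

This settles constraint calls. For a projection call, the true projection satisfies the optimality conditions for projecting onto the reduced feasible set. The reduced constraint is convex by Lemmas 3 and 4, so the two projections coincide.

**Bad runs are rare.** Given the simulated past, the hidden tokens remain independent and uniform. There are at most $dT$ queries including the output, at most $d$ registers, and $T$ tokens. The first bad event has probability at most $(dT)^2\exp(-3n/8)\le1/10$.

For the second event, call the record of which pins and tokens were revealed at each earlier call a *pattern*. The number of patterns is finite and does not depend on $\nu$. Fix a pattern, and run the algorithm with the reductions it prescribes. The next query is a function of the random seed and the data revealed by that pattern. It is independent of the remaining offsets, so two specified hidden scores are within $\nu$ with probability at most $20\nu$. Take a union bound over patterns and pairs, and choose $\nu$ small enough that the total is at most $1/10$.

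**The counter grows slowly.** The simulator inspects a sign only when revealing it. Each newly inspected sign is therefore fair, and ends the search with conditional probability at least $1/2$. Constraint calls thus reveal at most $2N$ pins in expectation.

A step completed by a constraint call has had all $b$ of its pins revealed by constraint calls. The final counter therefore satisfies

$$
\mathbb Ek\le P+2N/b\le T/3.
$$

Success requires a bad run or $k=T$. Its probability is at most $1/5+1/3<2/3$. This proves Theorem 2. ∎

**Proof of Corollary 1.** Lemma 2 with $\mathcal D=\mathcal O=\mathcal B$ gives $O(d\epsilon^{-2})$ objective calls in case (E). Exact subgradients also qualify for case (W), which gives $O(\epsilon^{-4})$.

For the lower bound, take $b=\lfloor\min\{d/2,T\}\rfloor$, pad $X$ to dimension $d$, and use $h$ as the objective. It is $1$-weakly convex, and it is $1$-Lipschitz near $\mathcal B$ by (13). The proximal point $x$ of an $\epsilon$-solution satisfies $\|\nabla h(x)+\mu x\|\le\epsilon$ for some $\mu\ge0$, with $\mu=0$ if $\|x\|<1$. By (7), $x$ cannot lie on the unit sphere. So $\|\nabla h(x)\|\le\epsilon$, and Lemma 5 shows that the output touches $e_T$. The same simulation with $P=0$ gives $N>bT/6$. ∎

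## Appendix C. Proofs for Arbitrary Convex Constraints

### C.1 Proof of Theorem 3

We construct a container for $\mathcal D=\mathcal C$ in $d$ steps. Each step records either a *normal* or a *chord*. Choose a unit vector $n$ orthogonal to all vectors recorded so far, and project $x_0+n$ and $x_0-n$.

If both projections equal $x_0$, then $\langle n,y-x_0\rangle=0$ for all $y\in\mathcal C$. Record the normal $n$.

Otherwise one of them is a point $p\ne x_0$. The projection inequality gives

$$
|\langle n,p-x_0\rangle|\ge\|p-x_0\|^2=:a>0.
$$

So $\mathcal C$ has width at least $a$ in direction $n$. Compute $p^\pm=\Pi_{\mathcal C}(x_0\pm8n/a)$. These points maximize $\pm\langle n,y\rangle-\frac a{16}\|y-x_0\|^2$ over $\mathcal C$. Hence

$$
\langle n,p^-\rangle-a/4\le\langle n,y\rangle\le\langle n,p^+\rangle+a/4\qquad(y\in\mathcal C).\tag{14}
$$

Record the chord $b=p^+-p^-$. We have $\langle n,b\rangle\ge a/2$, so the slab (14) has width at most $2\langle n,b\rangle$.

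Suppose the process records chords $b_1,\dots,b_k$, with directions $n_1,\dots,n_k$, and $d-k$ normals. The normals are orthonormal. The matrix $(\langle n_i,b_j\rangle)$ is triangular with positive diagonal, so the chords are linearly independent. Thus the normals determine the affine hull of $\mathcal C$ exactly. If $k=0$, return $x_0$. Otherwise let $\mathcal O$ be the intersection of this hull with $\mathcal B$ and the slabs (14).

The map $y\mapsto(\langle n_i,y\rangle/\langle n_i,b_i\rangle)_{i\le k}$ is an affine bijection from the hull to $\mathbb R^k$. It sends $\mathcal O$ into a cube of side $2$. The set $\mathcal C$ contains the Minkowski average of the $k$ segments $[p_i^-,p_i^+]$, whose image has volume $k^{-k}$. Therefore $V_0\le d\ln(2d)$. We have used at most $4d$ projections, and Lemma 2 completes the proof. ∎

### C.2 Proof of Theorem 4

**A chain.** We use a chain of the type introduced by Carmon et al. (2020). Fix smooth, bounded, nonnegative, nondecreasing functions $\chi,\psi$ whose derivatives have compact support. Require $\chi=0$ on $(-\infty,1/2]$, $\chi=1$ on $[1,\infty)$, and $\psi'=2$ on $[-1,1]$. With the convention $X_0=1$, put

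$$
F(X)=\tfrac12\|X\|^2-\sum_{i=1}^T\chi(X_{i-1})\psi(X_i),\qquad X\in\mathbb R^T.
$$

Its Hessian is tridiagonal with bounded entries. Also $\frac12\|X\|^2-O(T)\le F(X)\le\frac12\|X\|^2$ and $\langle\nabla F(X),X\rangle\ge\|X\|^2-O(T)$. So $F$ is $(A,T)$-admissible for an absolute $A$.

Let $\mathcal K\subset\mathbb R^T\times\mathbb R$ be the set given by (6), with $\eta$ a small absolute constant. Let $E_k$ be the subspace where $x_{k+1}=\dots=x_T=0$. Take $T=\lfloor c'\min\{d,\epsilon^{-2}\}\rfloor$ with $c'\le1/4$ small. Then two properties hold.

*(a) No $\epsilon$-solution has $x_T=0$.* If $X_T<1$, the first index $i$ with $X_i<1$ has $\partial_iF\le X_i-\psi'(X_i)\le-1$. Now apply Lemma 3(2).

*(b) $\Pi_{\mathcal K}(E_k)\subset E_{k+1}$.* For $i>k$, Lemma 3(3) gives $X_i=-\alpha'\eta\,\partial_iF(X)$. Since $\partial_iF=X_i+O(1)$, we get $|X_i|<1/2$. For $i>k+1$ this implies $\partial_iF=X_i$, and hence $X_i=0$.

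Suppose the algorithm makes at most $P$ projections, where $2P+3\le T$. Treat its output as one more projection query. We construct an instance on which it fails.

**The adversary.** The set $\mathcal C$ will be the image of $\mathcal K$ under $(x,\tau)\mapsto(\sum_ix_iu_i,\tau)$, for an orthonormal frame $u_1,\dots,u_T$ in $\mathbb R^{d-1}$. This map preserves $f$.

The adversary keeps fixed vectors $u_1,\dots,u_k$ and tentative vectors $u_{k+1},a$. Together they are orthonormal, and initially $k=0$. Let $W$ be the span of the fixed vectors and the $x$-parts of past projection queries. The adversary maintains $u_{k+1}\perp W$. Define the compact convex set

$$
\mathcal U=\big\{(x,\tau)\in\mathcal B:\ \langle a,x\rangle=0,\ \ (\langle u_1,x\rangle,\dots,\langle u_{k+1},x\rangle,\tau)\in\mathcal K_{k+1}\big\},
$$

where $\mathcal K_{k+1}$ is the corresponding coordinate projection of $\mathcal K$. Every completion of the frame orthogonal to $a$ has $\mathcal C\subset\mathcal U$.

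For now, a constraint query is answered by "feasible" or by a closed halfspace that excludes it. The invariant is that every returned halfspace contains $\mathcal U$ in its interior.

*A projection query.* Fix $u_{k+1}$. Choose orthonormal $u_{k+2},u_{k+3}$ orthogonal to $W$, $u_{k+1}$, $a$ and the $x$-part of the query. All later frame vectors will also be orthogonal to this query, so its frame coordinates lie in $E_{k+1}$. By (b), the projection is determined by $u_1,\dots,u_{k+2}$. Return it and increase $k$ by $2$. The set $\mathcal U$ only shrinks.

*A constraint query $p=(x,\tau)$ with $x\in\operatorname{span}(u_1,\dots,u_k)$.* Its feasibility is already determined. If it is feasible, say so. Otherwise, in frame coordinates, $p-\Pi_{\mathcal K}(p)$ lies in $E_{k+1}$ and strictly separates $p$ from $\mathcal K$. Hence $p\notin\mathcal U$. Return a halfspace that excludes $p$ and contains $\mathcal U$ in its interior.

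*Any other constraint query.* Let $x^\perp\ne0$ be the component of $x$ orthogonal to the fixed vectors. A sufficiently small change of the tentative pair moves $\mathcal U$ by a small rotation, and so preserves the invariant.

Choose a unit vector $v$ orthogonal to $W$ and $u_{k+1}$. After a small change of $a$ along $v$, we may assume $\langle a,v\rangle\ne0$. Replace $a$ and $u_{k+1}$ by the normalizations of

$$
a'=a+\delta x^\perp,\qquad u'=u_{k+1}-\frac{\langle a',u_{k+1}\rangle}{\langle a',v\rangle}\,v.
$$

All required orthogonality relations persist. For all sufficiently small $\delta>0$, the invariant holds and $\langle a',x\rangle\ne0$. The query is now outside $\mathcal U$, and we return a halfspace as before.

These choices are possible because $2T+2\le d-1$. At the end, complete the frame orthogonally to $W$ and $a$. All answers are consistent with the resulting $\mathcal C$. The output is orthogonal to $u_T$, so by (a) it is not an $\epsilon$-solution.

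**Realizing the answers by a differentiable function.** On $[0,\infty)^2$, define

$$
\Psi(s,t)=s+\frac{[t-s]_+^2}{4(t+s)},\qquad\Psi(0,0)=0.
$$

This function is convex, Lipschitz and nondecreasing in each variable. Away from the origin it is positive and $C^1$. It equals $s$ when $t\le s$. Applying it to two nonnegative convex $C^1$ functions gives another such function, because both gradients vanish wherever both functions vanish.

Start with $g=0$. When the adversary returns a halfspace $\mathcal H$, replace $g$ by

$$
\Psi\big(g,\ \rho\operatorname{dist}(\cdot,\mathcal H)^2\big),
$$

and give the algorithm the new value and gradient. Choose $\rho>0$ so small that $g$ is unchanged near the finitely many earlier infeasible queries, where it is positive. At feasible queries the value and gradient are always zero.

After the output, make one last update with $\mathcal C$ in place of $\mathcal H$. The final $g$ is convex and $C^1$, satisfies $\{g\le0\}=\mathcal C$, and reproduces every answer. The deterministic algorithm therefore fails on it. So a successful algorithm has $2P+3>T$, which proves the theorem. ∎
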